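# Almost Sure Optimality of Stochastic Policy Gradient Ascent in Reproducing Kernel Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy gradient methods search for a controller by following noisy gradients of its expected cumulative reward. When the controller belongs to a reproducing kernel Hilbert space (RKHS) these gradients are known to vanish, but in infinite dimensions a small gradient says little about the policy. We show that with a Matérn kernel, finitely many actions and a slowly vanishing logarithmic barrier, the value of the iterates converges with probability one to the optimal value of the Markov decision process. The result has three features: (i) The limit is the unregularized optimum over all policies, with no realizability assumption and no approximation error. (ii) Rewards need only be bounded and measurable, and the dynamics may be deterministic, nonlinear and discontinuous. (iii) One choice of parameters serves all such problems, for Gaussian and softmax policies, with or without dictionary compression. For continuous saturating actions and no barrier, we show that the policy becomes stationary state by state, on time average. Examples show that vanishing gradients do not imply optimality and that the barrier cannot be removed.

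## I. Introduction

A Markov decision process (MDP) describes an agent whose actions produce rewards and change the state of a system. The agent wants a policy that maximizes the expected discounted sum of rewards. In reinforcement learning it must find that policy from sampled trajectories, either by estimating value functions or by ascending the gradient of the reward with respect to the policy [2].

In a continuous state space, a fixed parametric family will generally miss the optimal policy. This motivates policies in an RKHS [1], [3], which can approximate any measurable policy. Paternain, Bazerque, Small and Ribeiro [1] construct unbiased stochastic gradients in the RKHS, prove that the gradient tends to zero almost surely, and control memory by pruning the kernel dictionary. Their analysis leaves open whether the algorithm uses the richness of the space to find an optimal policy. Consistency theorems of this kind are classical in nonparametric regression [4] and are known for kernel-smoothed value iteration under regularity conditions [5].

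Global convergence of policy gradient has since been established for finite MDPs [6]–[8], for linear quadratic control [9], and for policy classes closed under policy improvement [10]. Guarantees for general parametrizations contain an approximation error and rely on a nondegenerate Fisher matrix or on a projection [11], [12]. A uniform Fisher bound is impossible in an infinite-dimensional RKHS, and it is very restrictive even in finite dimensions [13]. For entropy-regularized mean-field networks, [14] proves that suitable fixed points are optimal. The closest result that we know is [15]. It proves linear convergence of the exact, entropy-regularized gradient flow on continuous spaces, provided that the Q-function of every policy is realizable by the features.

We study what the stochastic iteration achieves when nothing is realizable. Our contributions are the following.

(i) We prove that the value functions of an RKHS policy vary on no finer scale than the policy itself, even under deterministic dynamics (Section IV).

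(ii) We deduce that the algorithm of [1], with a Matérn kernel and saturating actuators, drives the gradient to zero state by state, on time average (Theorem 1).

(iii) For finitely many actions we add a vanishing barrier and prove that the value of the last iterate converges almost surely to the optimum over all policies (Theorem 2). This is the main result. To our knowledge it is the first guarantee of this kind for plain policy gradient in continuous state spaces without realizability or closure assumptions.

The main difficulty [cf. (i)] is that the RKHS gradient is a local average of the gradients at individual states. A poor policy can therefore have a tiny gradient merely by oscillating. Deterministic dynamics pass these oscillations on to the Q-function, so the Q-functions need not lie in a compact set. We show that a policy of norm $N^m$ in a Sobolev space of order $m$ oscillates, outside a small set, at frequency $O(N)$, and that the Bellman equation preserves this property. The property is an $L^1$ analogue of the $\varepsilon$-oscillatory sequences of homogenization theory [16].

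To obtain stationarity at each state [cf. (ii)], observe that a correction at frequency $N$ has norm $O(N^m)$. Any defect of a policy $h$ can thus be detected in a direction of norm $O(1+\|h\|)$. The relevant quantity is then the gradient norm multiplied by $1+\|h\|$, which Cerami introduced in critical point theory [17]. The stochastic iteration makes this product small.

To reach the optimum [cf. (iii)] we borrow the logarithmic barrier of [6], which is sent to zero in [8]. We argue on small cubes that behave like the aggregated states of [18]. The cubes appear only in the proof and shrink as the policy grows. Section VII gives examples that delimit the results.

## II. Problem Formulation

The state space is $\mathcal S=[0,1]^n$. We write $|E|$ for the volume of a set and $\|\cdot\|_1$ for the norm of $L^1(\mathcal S)$. An action $a\in\mathbb R^p$ yields a Borel reward $r(s,a)$ and a next state with law $P(\cdot\,|s,a)$. This law may have mass below one, in which case the episode ends with the remaining probability. Let $P_af(s)=\int f(s')P(ds'|s,a)$. The initial state has density $\mu$ and the discount factor is $\gamma\in(0,1)$.

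A policy is a function $h:\mathcal S\to\mathbb R^p$, and it selects $a_t=h(s_t)+\xi_t$. The noise coordinates are independent, with density $\varphi$ and distribution function $\Phi$. They are either standard Gaussian, as in [1], or standard Gumbel. In both cases $\varphi'$ and $\varphi''$ are integrable, and the score $\psi_i(\xi)=-\varphi'(\xi_i)/\varphi(\xi_i)$ has zero mean and identity covariance.

Each coordinate of $h$ lies in the RKHS of a scalar kernel $\kappa$. We denote the product space by $\mathcal H$ and its norm by $\|\cdot\|$.

**Assumption 1.** The RKHS of $\kappa$ is the Sobolev space $H^m(\mathcal S)$, with an equivalent norm, for some real $m>n/2$.

Every Matérn kernel, including the Laplace kernel, has this property [19]. It implies $\sup_s|h(s)|\le C\|h\|$. Next, let $[x]_R$ denote the vector $x$ with each entry clipped to $[-R,R]$.

**Assumption 2.** The rewards satisfy $|r|\le B_r$. There is a matrix $D$ such that $r(s,a)$ and $P(\cdot\,|s,a)$ depend on $a$ only through $[Da]_1$.

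A diagonal $D$ describes saturating actuators. We call a problem *finite-action* if $a$ matters only through the index $i\in\{1,\dots,p\}$ of its largest entry. In that case $Da$ lists the differences $a_i-a_j$, and we write $r(s,i)$ and $P_i$. Gumbel noise then gives the softmax policy.

**Assumption 3.** For each action $a$ the following hold.

(a) If $|E|=0$, then $P_a\mathbb 1_E=0$ almost everywhere.

(b) Either $P(\cdot\,|s,a)$ has a density for every $s$, or $P_af(s)=\mathbb E f(F_a(s,\omega))$, with $f=0$ outside $\mathcal S$. In the second case $\omega$ is a disturbance and $F_a$ is jointly measurable. For each $\omega$, the cube $\mathcal S$ is, up to a null set, a countable union of measurable sets on which $F_a(\cdot,\omega)$ is Lipschitz.

A deterministic system satisfies Assumption 3 if, on an open set of full measure, it is continuously differentiable with a nonsingular Jacobian. No stability or mixing is required.

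Define
$$V_h(s)=\mathbb E\Big[\sum_{t\ge0}\gamma^tr(s_t,a_t)\,\Big|\,h,\ s_0=s\Big],\qquad Q_h(s,a)=r(s,a)+\gamma P_aV_h(s),$$
and the objective $U(h)=\int V_h\,\mu$. All three are bounded by $B=B_r/(1-\gamma)$. By Assumption 3(a) each $s_t$ has a density. Let $\rho_h$ be the sum of these densities with weights $\gamma^t$, so that $\rho_h\ge\mu$ and $\int\rho_h\le1/(1-\gamma)$.

The *statewise gradient* is
$$G_h(s)=\nabla_u\,\mathbb E\,Q_h(s,u+\xi)\big|_{u=h(s)}=\mathbb E\big[Q_h(s,h(s)+\xi)\,\psi(\xi)\big].$$
It satisfies $|G_h|\le B$ and measures the gain from changing the mean action at $s$ alone.

**Proposition 1** ([1]–[3])**.** *For all $h,v\in\mathcal H$,*
$$\langle\nabla U(h),v\rangle=\int\rho_h(s)\,G_h(s)^\top v(s)\,ds.\tag{1}$$

Throughout, constants may depend on the MDP, the kernel and the stated tolerances. They never depend on $h$.

## III. Stochastic Policy Gradient

Draw independent integers $T$ and $T'$, each equal to $t\geq0$ with probability $(1-\gamma)\gamma^t$. Run the policy $h_k$ from $s_0\sim\mu$ and set
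$$\hat\nabla U(h_k)=\frac1{1-\gamma}\Big(\sum_{t=T}^{T+T'}r(s_t,a_t)\Big)\,\kappa(s_T,\cdot)\,\psi(\xi_T),\tag{2}$$
where rewards after termination are zero. This is the random-horizon construction of [1]. We use only that it is unbiased and has a uniformly bounded second moment. The symmetrized estimate of [1], or any other estimate with these properties, can replace it.

Starting from any $h_0\in\mathcal H$, the iteration is
$$h_{k+1}=h_k+\eta_k\hat g_k+b_k,\qquad\|b_k\|\le\epsilon_k.\tag{3}$$
Here $\hat g_k$ is the stochastic gradient. The term $b_k$ is the error made by pruning the dictionary, for instance by the matching pursuit used in [1]. It may depend on $\hat g_k$ and it may be zero. The positive step sizes and the compression budgets are deterministic and satisfy
$$\sum_k\eta_k=\infty,\qquad\sum_k\eta_k^2<\infty,\qquad\sum_k\epsilon_k^2/\eta_k<\infty.\tag{4}$$
The scaling $\epsilon_k=\eta_k^{3/2}$ suggested in [1] is admissible. Write $t_k=\sum_{j<k}\eta_j$.

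**Theorem 1.** *Let Assumptions 1–3 and (4) hold, and let $\hat g_k=\hat\nabla U(h_k)$. With probability one,*
$$\lim_{k\to\infty}\frac1{t_k}\sum_{j<k}\eta_j\int\rho_{h_j}(s)\,|G_{h_j}(s)|^2\,ds=0.$$

*Proof.* See Section IV. ∎

The square is inside the integral, so gradients at different states cannot cancel as they can in (1). This is the kind of stationarity that one obtains with a separate parameter for every state.

## IV. Convergence Analysis for Stochastic Gradient Ascent

### A. Growth of the iterates

The first lemma allows the objective to change with $k$, as Section VI requires.

**Lemma 1.** *Let $J_0\le J_1\le\dots\le B$ be functionals on $\mathcal H$ such that*
$$|J_k(h+v)-J_k(h)-\langle\nabla J_k(h),v\rangle|\le\tfrac L2\|v\|^2.\tag{5}$$
*Let $g_k=\nabla J_k(h_k)$. Suppose that, given the past $\mathcal F_k$, the estimate $\hat g_k$ has mean $g_k$ and second moment at most $\sigma^2$. Under (3) and (4), with probability one $J_k(h_k)$ converges and*
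$$\sum_k\eta_k\|g_k\|^2<\infty,\qquad\|h_k\|=o(\sqrt{t_k}).\tag{6}$$

*Proof.* We have $\langle g_k,b_k\rangle\ge-\eta_k\|g_k\|^2/2-\epsilon_k^2/(2\eta_k)$. Together with (5), this gives
$$\mathbb E[J_{k+1}(h_{k+1})\,|\,\mathcal F_k]\ge J_k(h_k)+\tfrac12\eta_k\|g_k\|^2-e_k,$$
where $e_k=L\sigma^2\eta_k^2+L\epsilon_k^2+\epsilon_k^2/(2\eta_k)$ is summable. Thus $B-J_k(h_k)+\sum_{j\ge k}e_j$ is a nonnegative supermartingale, and it converges. Taking expectations and summing gives the first part of (6).

The martingale $\sum_{j<k}\eta_j(\hat g_j-g_j)$ is bounded in $L^2$, so it is bounded almost surely. The remaining part of the $j$-th increment has norm at most $\eta_jz_j$, where $z_j=\|g_j\|+\epsilon_j/\eta_j$ and $\sum\eta_jz_j^2<\infty$. For each fixed $l$,
$$\sum_{l\le j<k}\eta_jz_j\le\sqrt{t_k}\,\Big(\sum_{j\ge l}\eta_jz_j^2\Big)^{1/2}.$$
Divide by $\sqrt{t_k}$, let $k\to\infty$, and then let $l\to\infty$. ∎

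### B. Resolution of the policy

Set $N(h)=(1+\|h\|)^{1/m}$. For $M$ a power of two, the *grid of order $M$* divides $\mathcal S$ into cubes of side $1/M$. Two vectors $u,u'$ are *$R$-close* if
$$|[Du]_R-[Du']_R|_\infty\le1/R.$$
A cube is *$R$-flat* for $h$ if any two values of $h$ on it are $R$-close.

**Lemma 2.** *For every $\delta>0$ there is $C$ with the following property. If $h\in\mathcal H$, $R\ge1$ and $M\ge CR^{2+1/m}N(h)$, then the cubes of the grid of order $M$ that are not $R$-flat have total volume at most $\delta$.*

*Proof.* It suffices to treat one coordinate $f$ of $Dh$ and obtain the bound $2\delta$. Consider first a coarser grid, of order $M_0$. By the Bramble–Hilbert lemma [20], the Sobolev embedding and scaling, each of its cubes $I$ carries a polynomial $f_I$ of degree less than $m$ with
$$\sup_I|f-f_I|\le CM_0^{\,n/2-m}\,|f|_{H^m(I)}.$$
The squared seminorms sum to at most $C\|h\|^2$, also when $m$ is fractional. Hence the cubes on which this error exceeds $1/(4R)$ have volume at most $CR^2M_0^{-2m}\|h\|^2$. We can make this at most $\delta$ with some $M_0\le C'R^{1/m}N(h)$.

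Take one of the other cubes $I$. Let $A=\sup_I|f_I|$ and $K=M/M_0$. By equivalence of norms on polynomials, $f_I$ oscillates by at most $C_1A/K$ on each fine cube in $I$. If $A\le K/(2C_1R)$, then $f$ oscillates by at most $1/R$ on all these fine cubes.

Suppose instead that $A>K/(2C_1R)$. A fine cube on which $[f]_R$ is not constant contains a point where $|f|<R$. Throughout that cube,
$$|f_I|\le2R+C_1A/K\le(5C_1R^2/K)\,A.$$
The multivariate Remez inequality [21] states that a nonzero polynomial of degree at most $d$ satisfies
$$\big|\{s\in I:|f_I(s)|\le\theta A\}\big|\le4n\,\theta^{1/d}|I|.$$
We apply it with $d=\lceil m\rceil$. These fine cubes fill at most a fraction $\delta$ of $I$ once $K/R^2$ is large enough, which the hypothesis on $M$ ensures. ∎

### C. Resolution of the value functions

Let $d(f,\ell)$ be the $L^1$ distance from $f$ to the set of $\ell$-Lipschitz functions on $\mathcal S$.

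**Definition 1.** A uniformly bounded family of functions $(f_h)_{h\in\mathcal H}$ is *resolved* if
$$\lim_{C\to\infty}\ \sup_h\ d\big(f_h,\,CN(h)\big)=0.$$
A family of vector functions is resolved if each coordinate is.

By truncation, the Lipschitz approximations can be given the same bound as $f_h$. A resolved family can therefore be approximated in $L^1$, to any fixed accuracy, by equally bounded functions that are constant on the cubes of any grid of order $M\ge CN(h)$.

**Lemma 3.** *The following families are resolved.*

*(a) A fixed bounded function; sums and products of resolved families; and any uniformly bounded family that can be approximated in $L^1$, uniformly in $h$, by resolved families.*

*(b) Indicators of unions of cubes from grids of order $M_h\le CN(h)$.*

*(c) The average $\mathbb Ef_h(\cdot,\omega)$ of jointly measurable functions, if the family is resolved for each $\omega$ and $|f_h(s,\omega)|\le Z(\omega)$ with $\mathbb EZ<\infty$.*

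*(d) The family $P_af_h$, if $f_h$ is resolved and $a$ is fixed.*

*Proof.* Part (a) follows from the density of Lipschitz functions in $L^1$ and the triangle inequality. For (b), interpolate the indicator to zero within distance $\delta/M_h$ of the faces of each cube. This changes it on a set of volume at most $2n\delta$.

For (c), a family is resolved if all its countable subfamilies are, so we may take the supremum over countably many $h$. Since $d(\cdot,\ell)$ is convex and continuous on $L^1$, Jensen's inequality gives
$$\sup_hd\big(\mathbb Ef_h(\cdot,\omega),CN(h)\big)\le\mathbb E\sup_hd\big(f_h(\cdot,\omega),CN(h)\big).$$
The right side tends to zero by dominated convergence.

For (d), suppose first that there is a transition density. Approximate it in $L^1(\mathcal S\times\mathcal S)$ by a finite sum $\sum_i\alpha_i(s)\beta_i(s')$ of products of bounded functions. Then $P_af_h$ is approximated in $L^1$, uniformly in $h$, by $\sum_i\alpha_i\int\beta_if_h$. This family is resolved.

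In the other case of Assumption 3(b), Lemma 7 in the Appendix and part (a) let us assume that $f_h$ is $CN(h)$-Lipschitz. Fix $\omega$ and write $F=F_a(\cdot,\omega)$. Up to arbitrarily small volume, $F^{-1}(\mathcal S)$ is a finite disjoint union of sets $E_i$ on which $F$ is Lipschitz. On $E_i$ the function $f_h\circ F$ is $C_iN(h)$-Lipschitz, and it extends to $\mathcal S$ with the same bounds. By (a), $\mathbb 1_{E_i}(f_h\circ F)$ is resolved, and hence so is $f_h\circ F$. Average over $\omega$ using (c). ∎

**Lemma 4.** *The families $V_h$, $G_h$ and, for each $a$, $Q_h(\cdot,a)$ are resolved.*

*Proof.* Let $f_h$ be resolved with $|f_h|\le B$. Define
$$q_h(s,a)=r(s,a)+\gamma P_af_h(s),\qquad\bar q_h(s,u)=\mathbb E\,q_h(s,u+\xi).$$
For fixed $u$, Lemma 3 shows that $\bar q_h(\cdot,u)$ and $\nabla_u\bar q_h(\cdot,u)=\mathbb E[q_h(\cdot,u+\xi)\psi(\xi)]$ are resolved. We claim that both remain resolved after the substitution $u=h(s)$.

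Fix $R$ and $\delta$. Since $[Du]_R$ is bounded, there is a finite set $\mathcal U_R$ such that every vector is $R$-close to one of its elements. Take the coarsest grid allowed by Lemma 2. Assign to each flat cube an element of $\mathcal U_R$ that is $R$-close to some value of $h$ on the cube. Let $E_{h,u}$ be the union of the cubes assigned to $u$. By Lemma 6, applied twice,
$$\Big\|\bar q_h(\cdot,h(\cdot))-\sum_{u\in\mathcal U_R}\mathbb 1_{E_{h,u}}\,\bar q_h(\cdot,u)\Big\|_1\le\frac{2C_0B}R+B\delta.$$
The same bound holds for $\nabla_u\bar q_h$. The sums are resolved by Lemma 3(a) and (b). As $R$ and $\delta$ are arbitrary, the claim follows.

The map $f_h\mapsto\bar q_h(\cdot,h(\cdot))$ is the Bellman operator of the policy $h$. Applying it $t$ times to zero yields a resolved family within $\gamma^tB$ of $V_h$. Hence $V_h$ is resolved. Taking $f_h=V_h$ gives the statements for $Q_h$ and $G_h$. ∎

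### D. Statewise stationarity

**Proposition 2.** *For every $\delta>0$ there is $C_\delta$ such that, for all $h\in\mathcal H$,*
$$\int\rho_h|G_h|^2\le\delta+C_\delta\,(1+\|h\|)\,\|\nabla U(h)\|.$$

*Proof.* By Lemma 4, $G_h$ is approximated in $L^1$, to any fixed accuracy, by a function $\sum_Iz_I\mathbb 1_I$ on a grid of order $M\le CN(h)$, with $|z_I|_\infty\le B$. Replace each $\mathbb 1_I$ by the bump $\chi_I$ of Lemma 8, with $\int\chi$ close to one, and call the result $v$. By Lemma 7 the accuracies can be fixed, independently of $h$, so that $B\int\rho_h|G_h-v|\le\delta$. Then (1) gives
$$\int\rho_h|G_h|^2\le\delta+\langle\nabla U(h),v\rangle,$$
and Lemma 8 gives $\|v\|\le CM^m\le C_\delta(1+\|h\|)$. ∎

To prove Theorem 1, apply Lemma 1 with $J_k=U$, which satisfies (5) by Lemma 5. By the Cauchy–Schwarz inequality and (6),
$$\frac1{t_k}\sum_{j<k}\eta_j(1+\|h_j\|)\|g_j\|\le\frac{\max_{j<k}(1+\|h_j\|)}{\sqrt{t_k}}\Big(\sum_j\eta_j\|g_j\|^2\Big)^{1/2}\to0.$$
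Proposition 2 now bounds the upper limit in Theorem 1 by $\delta$, for every $\delta>0$. ∎

## V. Vanishing Barriers in the Function Space

From here on the problem is finite-action. Let $V^*$ be the optimal value function over all policies, including those outside $\mathcal H$, and let $U^*=\int V^*\mu$.

Denote by $\pi_j(u)$ the probability that the largest entry of $u+\xi$ is the $j$-th. For $i\ne j$ let $w_{ij}=-\partial\pi_j/\partial u_i$. These weights are positive and symmetric by (13) below, and
$$G_{h,i}(s)=\sum_{j\ne i}w_{ij}(h(s))\,\big(Q_h(s,i)-Q_h(s,j)\big).\tag{7}$$
The weights vanish as the policy becomes deterministic. A policy that is confidently wrong is therefore almost stationary at every state. To prevent this, define
$$y_i(u)=\frac{e^{u_i}}{\sum_je^{u_j}},\qquad\Lambda(u)=-\frac1p\sum_i\log\big(p\,y_i(u)\big),\qquad U_\lambda(h)=U(h)-\lambda\int\Lambda(h(s))\,\mu(s)\,ds.$$
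The barrier $\Lambda$ is convex and nonnegative, with $\Lambda(0)=0$, $\partial_i\Lambda=y_i-1/p$ and a bounded Hessian. An unbiased estimate of $\nabla U_{\lambda_k}(h_k)$ needs one more kernel, centered at the initial state:
$$\hat g_k=\hat\nabla U(h_k)-\lambda_k\,\kappa(s_0,\cdot)\,\nabla\Lambda(h_k(s_0)).\tag{8}$$
We choose deterministic weights with
$$\lambda_k\downarrow0,\qquad\sum_k\frac{\eta_k\,\lambda_k^{8m+6}}{1+t_k}=\infty.\tag{9}$$
Comparison with an integral shows that $\lambda_k=1/\log\log(16+t_k)$ satisfies (9) for every $m$.

**Assumption 4.** For each action $i$, the measure $\mu P_i$ is absolutely continuous with respect to $\mu$.

This holds if $\mu>0$ almost everywhere. It can also be arranged from any initial density $\mu_0$. Begin each episode with $t$ uniformly random actions, where $t\ge0$ has probability $2^{-t-1}$, and start again if the episode ends during these steps. The resulting density satisfies $\mu P_i\le2p\mu$ and $\mu\ge\mu_0/2$. Since $V^*\ge V_h$, the optimality gap under $\mu_0$ is at most twice the gap under $\mu$.

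**Theorem 2.** *Consider a finite-action problem satisfying Assumptions 1–4, with Gaussian or Gumbel noise. Let $h_k$ be generated by (3) and (8), with parameters satisfying (4) and (9). Then, with probability one,*
$$\lim_{k\to\infty}U(h_k)=U^*.$$

*Proof.* See Section VI. ∎

The parameters use no information about the MDP. The theorem gives no rate, and no uniform rate exists in this generality. One-step problems include binary classification with an arbitrary measurable labeling, where every method can be arbitrarily slow [22, Ch. 7].

## VI. Convergence Analysis of Policy Gradient with a Barrier

Let $\Delta_h(s)=\max_iQ_h(s,i)-V_h(s)$, which lies in $[0,2B]$. The next proposition bounds the gradient from below whenever a greedy step would improve the policy. The unknown regularity of the MDP enters only through constants that do not depend on $\lambda$. This is why a single schedule (9) suffices.

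**Proposition 3.** *For every $\delta>0$ there are $c,\bar\lambda>0$ such that, whenever $0<\lambda\le\bar\lambda$ and $\int\Delta_h\,\mu\ge\delta$,*
$$(1+\|h\|)\,\|\nabla U_\lambda(h)\|\ge c\,\lambda^{4m+3}.$$

*Proof.* For $\theta\in(0,1)$ let $A=\{s:\Delta_h(s)\ge\theta,\ \mu(s)\ge\theta\}$. Then
$$\delta\le\theta+2B\theta+2B\int_A\mu.$$
Since $\mu$ is integrable, we can fix $\theta$, independently of $h$, so that $|A|\ge\theta$. Let $c_1$ be the constant of Lemma 9 for this $\theta$, and set
$$K=\frac8{\theta(1-\gamma)},\qquad\zeta=\frac{c_1\theta^2}{16\,(1+2K/\theta^2)},\qquad R=\lambda^{-2}.$$

Write $Q(s)\in\mathbb R^p$ for the vector with entries $Q_h(s,j)$. Take the coarsest grid of order $M\ge CR^{2+1/m}N(h)$. Call a cube $I$ *good* if

1. $|A\cap I|\ge\theta|I|/2$;
2. $\int_I\rho_h\le K|I|$;
3. $\int_I\rho_h\,|Q-z_I|_\infty\le\zeta|I|$ for some constant vector $z_I$;
4. $I$ is $R$-flat.

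The cubes satisfying the first condition have volume at least $\theta/2$. By Markov's inequality, the second fails on volume at most $\theta/8$. If $C$ is large, Lemmas 4 and 7 give vectors $z_I$ with $\sum_I\int_I\rho_h|Q-z_I|_\infty\le\zeta\theta/8$, so the third fails on volume at most $\theta/8$. Lemma 2 gives the same bound for the fourth. The good cubes thus have volume at least $\theta/8$, and $C$ depends on neither $h$ nor $\lambda$.

Fix a good cube. Since $\rho_h\ge\theta$ on $A$, there is $s_I\in A\cap I$ with $|Q(s_I)-z_I|_\infty\le2\zeta/\theta^2$. Put $q=Q(s_I)$ and $u=h(s_I)$. Let $i=i_I$ maximize $q_i$, and let $W=\sum_{j\ne i}w_{ij}(u)$. Choose the bump of Lemma 8 with $\int\chi\ge1-\theta/4$. The first three conditions give
$$\int_I\rho_h|Q-q|_\infty\le\frac{c_1\theta^2}{16}|I|,\qquad\int\chi_I\rho_h\ge\int\chi_I\mu\ge\frac{\theta^2}4|I|.\tag{10}$$

By flatness and Lemma 6, replacing $h(s)$ with $u$ in the weights of (7) changes that sum by at most $C_0B/R$. Since $\Delta_h(s_I)\ge\theta$, Lemma 9(a) then gives, for every $s\in I$,
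$$G_{h,i}(s)\ge c_1W-2W\,|Q(s)-q|_\infty-C_0B\lambda^2.$$
Multiply by $\chi_I\rho_h$, integrate, and use (10) and the second condition:
$$\frac1{|I|}\int\chi_I\rho_hG_{h,i}\ge\frac{c_1\theta^2}8W-C_0BK\lambda^2.\tag{11}$$

The derivative of $U_\lambda$ in the direction $\chi_Ie_i$, where $e_i$ is the $i$-th coordinate vector, is
$$X_I=\int\chi_I\rho_hG_{h,i}+\lambda\int\chi_I\,\mu\,\big(1/p-y_i(h(s))\big).$$
Let $\ell=1+\log(2p)$ and distinguish two cases.

If $u_i\ge\max_ju_j-\ell$, then $W\ge c_1$ by Lemma 9(a). The barrier term is at least $-\lambda K|I|$, because $\mu\le\rho_h$. Hence
$$X_I/|I|\ge c_1^2\theta^2/8-K\lambda-C_0BK\lambda^2.$$

Otherwise $u_j-u_i>\ell$ for some $j$. When $R\ge\ell$, flatness gives $h_j-h_i\ge\log(2p)$ throughout $I$, and so $y_i(h(s))\le1/(2p)$ there. By (10) and (11),
$$X_I/|I|\ge\lambda\theta^2/(8p)-C_0BK\lambda^2.$$

In both cases $X_I\ge\lambda\theta^2|I|/(16p)$, provided that $\bar\lambda$ is small enough. Let $v$ be the sum of $\chi_Ie_{i_I}$ over the good cubes. Then $\langle\nabla U_\lambda(h),v\rangle\ge\lambda\theta^3/(128p)$, while Lemma 8 gives
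$$\|v\|\le CM^m\le C'\lambda^{-4m-2}(1+\|h\|).$$
The Cauchy–Schwarz inequality completes the proof. ∎

We now prove Theorem 2. The functionals $J_k=U_{\lambda_k}$ increase with $k$, are at most $B$, and satisfy (5) with a common $L$. Lemma 1 therefore applies, and we fix a sample path on which its conclusions hold. There is a subsequence along which
$$\lambda_k^{-(4m+3)}(1+\|h_k\|)\,\|g_k\|\to0.\tag{12}$$
Indeed, otherwise the growth bound in (6) would give $\|g_k\|^2\ge c\lambda_k^{8m+6}/(1+t_k)$ for all large $k$. By (9), this contradicts the summability in (6). Proposition 3 and (12) imply that $\int\Delta_{h_k}\mu\to0$ along the subsequence.

Let $\rho^*$ be the discounted state density of a policy that is greedy for $V^*$. By Assumption 4, $\rho^*$ and all $\rho_h$ vanish almost everywhere on $\{\mu=0\}$. On $\{\mu>0\}$ the bounded functions $\Delta_{h_k}$ tend to zero in measure. The performance difference identity [23] now gives, along the subsequence,
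$$0\le U^*-U(h_k)\le\int\rho^*\Delta_{h_k}\to0.$$

To pass to the whole sequence, we show that the barrier term also vanishes along this subsequence. By (7), Lemma 9(b) and Lemma 7,
$$|\langle\nabla U(h_k),h_k\rangle|\le C\int\rho_{h_k}\Delta_{h_k}^{1/4}\to0.$$
Convexity gives $\Lambda(u)\le\nabla\Lambda(u)^\top u$. Using (12), we obtain
$$0\le\lambda_k\int\Lambda(h_k)\,\mu\le\langle\nabla U(h_k),h_k\rangle-\langle g_k,h_k\rangle\to0.$$
Thus $J_k(h_k)\to U^*$ along the subsequence. By Lemma 1 the full sequence $J_k(h_k)$ converges, so its limit is $U^*$. Since $J_k(h_k)\le U(h_k)\le U^*$, the theorem follows. ∎

## VII. Examples

In the first two examples $\mathcal S=[0,1]$, the density $\mu$ is uniform, and episodes last one step. There are two actions, with $r(s,2)=0$. Let $x(s)$ be the first coordinate of $h(s)$ minus the second. Action 1 is chosen with probability $\Psi(x(s))$, where $\Psi'$ is even and decreasing on $[0,\infty)$.

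### A. Vanishing gradients do not imply optimality

Let $r(s,1)=1$ and fix any $\lambda>0$. Then $U_\lambda(h)=\int F(x(s))\,ds$ with $F(x)=\Psi(x)-\lambda\log\cosh(x/2)$. Choose $X$ so large that $\Psi'(X)\le\beta/2$, where $\beta=\frac\lambda2\tanh(X/2)$. The number $\theta=(\beta-\Psi'(X))/(2\beta)$ lies in $[1/4,1/2]$ and satisfies
$$\theta F'(-X)+(1-\theta)F'(X)=0.$$

Let $x_k$ be a square wave of period $1/k$ that equals $-X$ on a fraction $\theta$ of each period and $X$ on the rest. Smooth it on a set of measure $1/k$, keeping $|x_k|\le X$, and let $h_k=(x_k,0)$. Then $F'(x_k)\to0$ weakly in $L^2$. Since $\mathcal H$ embeds compactly in $L^2$, we have $\|\nabla U_\lambda(h_k)\|\to0$. Nevertheless,
$$\liminf_k\,(U^*-U(h_k))\ge\theta\,\Psi(X)\ge1/8.$$
The factor $1+\|h\|$ in Proposition 3 therefore cannot be dropped.

### B. The barrier is necessary

Let $r(s,1)$ equal $1$ on $I_+=[0,1/3]$, $-1/10$ on $I_-=[2/3,1]$, and zero elsewhere. Take $\kappa(s,s')=e^{-|s-s'|}+f(s)f(s')$, where $f$ is smooth and equals $1$ on $I_+$ and $3$ on $I_-$. Assumption 1 holds with $m=1$.

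Run exact gradient ascent on $U$ from $h_0=0$, with any positive step sizes. Then $x_k$ is the integral of $\kappa$ against a signed measure with positive mass $\alpha_k$ on $I_+$ and negative mass $\beta_k$ on $I_-$. If $\beta_k\le\alpha_k/10$, then
$$0\le\alpha_k-4\beta_k\le x_k\le2\alpha_k\ \text{ on }I_+,\qquad x_k\ge3\alpha_k-10\beta_k\ge2\alpha_k\ \text{ on }I_-.$$
So $\Psi'(x_k)$ is no larger on $I_-$ than on $I_+$, and the increment of $\beta_k$ is at most one tenth of that of $\alpha_k$. By induction $x_k\ge0$ on $I_-$ for all $k$, which gives $U^*-U(h_k)\ge1/60$. In contrast, tabular softmax ascent reaches the optimum without a barrier [6].

### C. Cartpole and mountain car

Consider the cartpole with two forces, ended when the state leaves a box. For a small sampling time, its Euler discretization is smooth and has a nonsingular Jacobian on the box. Theorem 2 thus applies to this deterministic benchmark from [1], with a Matérn kernel and the random initial actions of Section V. The inelastic wall of the mountain car violates Assumption 3(a). Any state noise with a density restores that assumption.

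## VIII. Conclusion

We have shown that stochastic policy gradient ascent with a Matérn kernel and a vanishing barrier reaches the optimal value, with probability one, in a class of finite-action MDPs that includes deterministic nonlinear systems with discontinuous rewards. For continuous saturating actions we proved statewise stationarity, but not global optimality. Both results hold because correcting a policy at its own scale costs no more than a multiple of its norm. This argument uses the polynomial spectral decay of the kernel, and it leaves open whether the theorems hold for Gaussian kernels. The results are asymptotic and do not bound the model order.

## Appendix

This appendix collects the auxiliary estimates used in Sections IV and VI.

**Lemma 5.** *The functional $U$ satisfies (5) for some $L$.*

*Proof.* Under the policy $h+\tau v$, the expected reward at time $t$ depends on $\tau$ through a product of $p(t+1)$ factors $\varphi(a_{j,i}-h_i(s_j)-\tau v_i(s_j))$. Differentiate twice and integrate backward in time. Since $\varphi'$ and $\varphi''$ are integrable, the second derivative is at most $C(t+1)^2\sup_s|v(s)|^2$ in absolute value. Summing with weights $\gamma^t$ gives the bound $L\|v\|^2$. ∎

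**Lemma 6.** *There is $C_0$ with the following property. Let $f(a)$ be a function of $[Da]_1$ with $|f|\le1$, and let $\bar f(u)=\mathbb Ef(u+\xi)$. If $R\ge1$ and $u,u'$ are $R$-close, then*
$$|\bar f(u)-\bar f(u')|+|\nabla\bar f(u)-\nabla\bar f(u')|\le C_0/R.$$

*Proof.* The left side is bounded, so we may assume that $R$ is large. Let $D_0$ consist of the rows of $D$ with $|(Du)_j|\le R-1$. Then $|D_0(u-u')|_\infty\le1/R$. Using the pseudo-inverse, put $u''=u'+D_0^\dagger D_0(u-u')$. Then $D_0u''=D_0u$. There are finitely many choices of $D_0$, so $|u''-u'|\le C/R$.

In every other row, $(Du)_j$ and $(Du'')_j$ have the same sign and modulus at least $R/2+1$. Hence $f(u+\xi)=f(u''+\xi)$ unless $|D\xi|_\infty>R/2$, an event of probability at most $C/R^2$. Since $\nabla\bar f(u)=\mathbb E[f(u+\xi)\psi(\xi)]$, the Cauchy–Schwarz inequality gives the bound for the pair $u,u''$. The bound for the pair $u'',u'$ holds because the first two derivatives of $\bar f$ are bounded, uniformly in $f$. ∎

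**Lemma 7.** *Let $f_k$ be uniformly bounded with $\|f_k\|_1\to0$. Then $\|P_af_k\|_1\to0$ for each $a$, and $\sup_h\int\rho_h|f_k|\to0$.*

*Proof.* We may assume that $0\le f_k\le1$. By Assumption 3(a), the finite measure $E\mapsto\int P_a\mathbb 1_E\,ds$ is absolutely continuous. This gives the first claim.

Let $P^h$ be the transition operator of the policy $h$. With the finite set $\mathcal U_R$ from Section IV-C, Lemma 6 gives
$$P^hf_k\le C_0/R+\sum_{u\in\mathcal U_R}\mathbb E\,P_{u+\xi}f_k.$$
The sum tends to zero in $L^1$ by dominated convergence. As $R$ is arbitrary, $\|P^{h_k}f_k\|_1\to0$ for every sequence $h_k$. By induction the same holds for each power of $P^{h_k}$. Finally,
$$\int\rho_{h_k}f_k=\sum_t\gamma^t\int\mu\,(P^{h_k})^tf_k\to0,$$
again by dominated convergence. ∎

**Lemma 8.** *Let $\chi$ be smooth and compactly supported in $(0,1)^n$, with $0\le\chi\le1$. Let $\chi_I$ be its rescaled copy on the cube $I$ of the grid of order $M$. If $|z_I|_\infty\le1$, then $\|\sum_Iz_I\chi_I\|\le C_\chi M^m$.*

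*Proof.* The supports are disjoint, so the $H^j(\mathbb R^n)$ norm is at most $CM^j$ for each integer $j$. Interpolate between $j=0$ and $j=\lceil m\rceil$, and restrict to $\mathcal S$. ∎

**Lemma 9.** *Let $u,q\in\mathbb R^p$ with $|q|_\infty\le B$, and let $i$ maximize $q_i$. Put $\Delta=\sum_j\pi_j(u)(q_i-q_j)$ and $W=\sum_{j\ne i}w_{ij}(u)$.*

*(a) For each $\theta>0$ there is $c_1>0$ such that $\Delta\ge\theta$ implies*
$$\sum_{j\ne i}w_{ij}(u)(q_i-q_j)\ge c_1W.$$
*If in addition $u_i\ge\max_ju_j-1-\log(2p)$, then $W\ge c_1$.*

*(b) We have $\big|\sum_ju_j\sum_{l\ne j}w_{jl}(u)(q_j-q_l)\big|\le C\Delta^{1/4}$.*

*Proof.* Let $\alpha=\varphi/\Phi$ and $\Gamma(x)=\prod_l\Phi(x-u_l)$. Conditioning on the winning coordinate and differentiating gives
$$\pi_j=\int\alpha(x-u_j)\Gamma(x)\,dx,\qquad w_{jl}=\int\alpha(x-u_j)\,\alpha(x-u_l)\,\Gamma(x)\,dx.\tag{13}$$
The function $\alpha$ is positive and decreasing. For Gumbel noise $\alpha(z)=e^{-z}$, and for Gaussian noise $\alpha(z)\sim|z|$ as $z\to-\infty$. In both cases $\sup_{z\le1}\alpha(z)/\alpha(z+K)<\infty$ for each $K$.

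(a) Shift $u$ so that its largest entry is zero. Some $j\ne i$ has $\pi_j(q_i-q_j)\ge\theta/p$. Then $q_i-q_j\ge\theta/p$ and $\pi_j\ge\theta/(2pB)$. The second bound forces $u_j\ge-K$ for a constant $K$. Restricting the integral in (13) to $[0,1]$ gives
$$w_{ij}\ge\alpha(1-u_i)\,\alpha(1+K)\,\Phi(0)^p.\tag{14}$$
This proves the second claim.

Now take any $l\ne i$. For $x\le1$,
$$\alpha(x-u_l)\le\alpha(x)\le C\alpha(x+K)\le C\alpha(x-u_j).$$
For $x>1$ we have $\alpha(x-u_i)\le\alpha(1-u_i)$. Splitting the integral for $w_{il}$ at $x=1$ and using (14),
$$w_{il}\le Cw_{ij}+\alpha(1-u_i)\,\pi_l\le C'w_{ij}.$$
Thus $W\le pC'w_{ij}$. The sum in the first claim has nonnegative terms, so it is at least $w_{ij}\theta/p$, and the claim follows.

(b) By symmetry, the sum equals $\sum_{j<l}w_{jl}(q_j-q_l)(u_j-u_l)$. Label a pair so that $q_j\le q_l$. By (13), $w_{jl}$ is at most the density of $\xi_1-\xi_2$ at $u_j-u_l$, and hence at most $Ce^{-|u_j-u_l|}$. The score formula and the Cauchy–Schwarz inequality also give $w_{jl}\le\partial\pi_j/\partial u_j\le\pi_j^{1/2}$. The geometric mean of the two bounds yields $w_{jl}|u_j-u_l|\le C\pi_j^{1/4}$. The pair therefore contributes at most
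$$C(q_i-q_j)\,\pi_j^{1/4}\le C(2B)^{3/4}\Delta^{1/4}.\qquad∎$$
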